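# Exact optimality in a belief-state restless bandit model for treatment adherence: periodicity under reliable outreach, noncomputability with one unreliable patient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact optimization in the belief-state restless bandit model for adherence outreach of Niño-Mora and Pellitero García, in which each patient is a hidden two-state Markov chain with positive persistence. When every intervention restores adherence, we prove that the discounted multi-patient problem has an eventually periodic optimal schedule. For rational data, it is then decidable whether the optimal value reaches a given threshold, and an optimal schedule can be computed from any initial state in the invariant belief core. These conclusions can fail when interventions on a single patient are unreliable. For every rational discount factor and success probability in $(0,1)$, we construct a finite population with rational data, one unreliable patient, and all transition probabilities at least $1/4$, together with an initial state from which no computable policy is optimal. For the same fixed population, it is undecidable whether the optimal discounted value at a given rational state reaches a given rational threshold. We also prove periodic optimality for reliable populations under the long-run average criterion.

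## 1 Introduction

Outreach programs support treatment adherence by contacting a few members of a large cohort in each period. Niño-Mora and Pellitero García (2026) model this task as a belief-state *restless multi-armed bandit problem* (RMABP) (Whittle, 1988; Niño-Mora, 2023). Each patient is a two-state *partially observed Markov decision process* (POMDP), and an intervention reveals the state and restores adherence. They solve the single-patient problem in closed form and assess index policies against a Lagrangian bound. This paper asks what the optimal multi-patient policy looks like, and whether it can be computed at all.

A patient's belief depends only on the last contact, and the effect of that contact decays geometrically. One might therefore expect that old information can be discarded, leaving a large but finite decision problem. We show that this is correct on the invariant belief core when interventions always succeed. It can fail completely when the interventions on one patient succeed with probability less than one, however close to one. Then no algorithm, whatever its running time, need implement an optimal policy.

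The reason is that contacts from long ago still break ties. An optimal controller must compare residual effects that decay at different rates, and so must compare multiples of elapsed times. The capacity constraint can record the outcomes in a finite automaton. One unreliable patient makes the elapsed times random, so that with positive probability they spell out any given finite computation.

**Contributions.** Assuming positive persistence throughout, we prove four results.

- (i) Reliable populations have eventually periodic discounted-optimal schedules. For rational data, their threshold problem is decidable (Theorem 1).
- (ii) For reliable populations started in the core, a finite truncation gives the exact optimal value. For rational data, an optimal schedule can be computed (Proposition 1 and Theorem 1).
- (iii) For every rational discount factor and success probability in $(0,1)$, some rational instance with one unreliable patient has no computable optimal policy, and its population has an undecidable threshold problem (Theorem 2). By (i), the number of unreliable patients cannot be reduced.
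- (iv) Reliable populations have periodic average-optimal schedules (Theorem 3).

### 1.1 Related work: exact solvability of restless bandits and POMDPs

Finite-state RMABPs are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), but dynamic programming solves them. Work on hidden two-state arms has concentrated on indexability (Liu and Zhao, 2010) and approximation (Guha et al., 2010). Our unreliable patient has the observation structure of the *collapsing bandits* of Mate et al. (2020). Single arms with restarts are studied by Akbarzadeh and Mahajan (2022) and Avrachenkov et al. (2026).

General discounted POMDPs are undecidable (Madani et al., 2003), as are threshold problems for probabilistic automata of fixed dimension (Blondel and Canterini, 2003). Those reductions place the computation in the hidden transition structure. Here the hidden chains have two states, mix rapidly, and interact only through the capacity constraint.

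Cyclic optimal schedules are known for maintenance problems with linearly growing costs (Anily et al., 1998), where no machine can be neglected for long. Adherence costs saturate, so there is no such bound a priori. Reliable patients are recharging arms in the sense of Kleinberg and Immorlica (2018), who give an approximation scheme for average reward.

We borrow three ideas. The coding of counters by prime exponents is from Minsky (1967). Clocks with different rates are a known source of undecidability in hybrid systems (Alur et al., 1995; Henzinger et al., 1998). Inseparable sets were used by Myers (1974) to obtain tiling problems with no computable solution.

Section 2 gives the model, and Section 3 treats reliable populations. Section 4 shows how the capacity constraint simulates an automaton. Section 5 proves noncomputability. Section 6 treats the average criterion, and Section 7 concludes. Appendix A proves the simulation result.

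## 2 Model description and RMABP formulation

There are $N$ patients. In each period $t=0,1,\ldots$ the controller activates a set $A(t)$ of at most $M<N$ of them. Patient $n$ has lapse probability $p_n\in(0,1)$, spontaneous recovery probability $q_n\in(0,1)$, and reward $r_n>0$ per adherent period. Throughout, we assume positive persistence and write

$$
\rho_n\triangleq1-p_n-q_n>0,\qquad z_n\triangleq\frac{p_n}{p_n+q_n}.
$$

An activation reveals the current state. It makes a nonadherent patient adherent with *success probability* $s_n\in(0,1]$. The reward and the Markov transition then apply to the resulting state, which is not observed. A patient is *reliable* if $s_n=1$. Populations of reliable patients are exactly the model of Niño-Mora and Pellitero García (2026).

Let $x$ be the belief that a patient is nonadherent. Under action $a\in\{0,1\}$ the expected reward is $R_n(x,a)=r_n(1-x+as_nx)$. Under passivity the next belief is $p_n+\rho_nx$. Under activation it is $p_n$ with probability $1-x$, and $p_n+\rho_n(1-s_n)$ with probability $x$. For a discount factor $\beta\in(0,1)$, the problem is

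$$
V^*(\mathbf x)\triangleq\sup_\pi\ \mathbb E^\pi_{\mathbf x}\Big[\sum_{t\ge0}\beta^t\sum_{n=1}^NR_n\big(X_n(t),\mathbf 1\{n\in A(t)\}\big)\Big],
$$

where $X_n(t)$ is the belief in period $t$. The supremum is attained. A policy attains it if and only if it almost surely takes only *optimal actions*, meaning maximizers in Bellman's equation (Puterman, 1994, Ch. 6).

The *core* is $\prod_n[0,z_n]$. The *threshold problem* asks whether $V^*(\mathbf x)\ge\theta$. A policy is *computable* if a Turing machine, given the past actions and observations and a tape of fair random bits, almost surely halts and outputs the policy's next action.

It is convenient to use the *deviation* $y=1-x/z_n$. Passivity maps $y$ to $\rho_ny$. Activation maps it to $\rho_n\xi$, where the *outcome* $\xi$ equals $1$ if the patient is found adherent and $1-(1-s_n)/z_n$ otherwise. A reliable patient last activated $a$ periods ago thus has deviation $\rho_n^a$.

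**Lemma 1 (Gain form).** *Define the weights $v_n\triangleq s_nr_nz_n/(1-\beta\rho_n)$ and the all-passive values*

$$
\Phi_n(x)\triangleq r_n\Big[\frac{1-z_n}{1-\beta}+\frac{z_n-x}{1-\beta\rho_n}\Big].
$$

*The value of every policy equals $\sum_n\Phi_n(x_n)$ plus its gain*

$$
\mathbb E\Big[\sum_{t\ge0}\beta^t\sum_{n\in A(t)}v_n\big(1-y_n(t)\big)\Big].\tag{1}
$$

*Proof.* Let $x'$ be the next belief. The quantity $R_n(x,a)+\beta\,\mathbb E\,\Phi_n(x')-\Phi_n(x)$ vanishes for $a=0$. Activation raises the reward by $r_ns_nx$ and lowers $\mathbb E\,x'$ by $\rho_ns_nx$. For $a=1$ the quantity therefore equals $r_ns_nx/(1-\beta\rho_n)=v_n(1-y)$. Multiply by $\beta^t$ and sum. ∎

We write $U(\mathbf y)$ for the maximal gain. We may specify a patient by $(z_n,\rho_n,s_n,v_n)$. For rational $\beta$, these are rational exactly when $(p_n,q_n,s_n,r_n)$ are.

## 3 Reliable populations: periodic schedules and exact truncation

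In this section all patients are reliable. Beliefs then evolve deterministically, so it suffices to consider *schedules* $(A(t))_{t\ge0}$. For each schedule, (1) is affine in $\mathbf y(0)$, with $n$th slope in $[-v_n,0]$. Hence $U$ is continuous and nonincreasing in each coordinate.

### 3.1 Recurrent cycles and traps

**Lemma 2 (Recurrence).** *For every initial state and schedule there are a set $S$ of patients, a finite nonempty sequence $\mathbf A$ of subsets of $S$, a vector $\mathbf y^*$ vanishing outside $S$, and times $t_j\to\infty$ such that:*

- *(a) the schedule plays $\mathbf A$ starting at each $t_j$;*
- *(b) $y_n(t_j)=y_n^*>0$ for $n\in S$, and $\mathbf y(t_j)\to\mathbf y^*$;*
- *(c) playing $\mathbf A$ from $\mathbf y^*$ returns the state to $\mathbf y^*$.*

*Proof.* Call a time interval $S$-confined if only members of $S$ are activated in it. Let $S$ be inclusion-minimal among sets with arbitrarily long $S$-confined intervals. By minimality, there is a $B$ such that every $S$-confined interval of length $B$ contains an activation of every member of $S$.

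Take $S$-confined intervals $I_j$ with $|I_j|\to\infty$. After the first $B$ periods of $I_j$, we have $y_n\in\{\rho_n,\ldots,\rho_n^B\}$ for $n\in S$. So two of its last $B^{|S|}+1$ periods, $t_j<t_j'$, have the same $S$-coordinates. Pass to a subsequence on which these coordinates and the actions in $[t_j,t'_j)$ do not depend on $j$. They define $\mathbf y^*$ and $\mathbf A$.

At time $t_j$, patients outside $S$ have been passive for at least $|I_j|-B^{|S|}-1$ periods. Their deviations therefore tend to zero. ∎

Call a triple $(S,\mathbf y^*,\mathbf A)$ of this form a *trap* if repeating $\mathbf A$ forever is optimal from $\mathbf y^*$. The trap *catches* $\mathbf y$ if $\mathbf y\ge\mathbf 0$ and $\mathbf y$ agrees with $\mathbf y^*$ on $S$.

**Lemma 3.** *If a trap catches $\mathbf y$, then $U(\mathbf y)=U(\mathbf y^*)$ and repeating $\mathbf A$ is optimal from $\mathbf y$. Every optimal trajectory started in the core is caught by a trap at some time $t\ge1$.*

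*Proof.* A caught state satisfies $\mathbf y\ge\mathbf y^*$, so $U(\mathbf y)\le U(\mathbf y^*)$. Repeating $\mathbf A$ gains the same amount from both states. This proves the first claim.

Apply Lemma 2 to an optimal schedule. Let $T$ be the length of $\mathbf A$ and $G$ its discounted gain from $\mathbf y^*$. Bellman's equation gives $U(\mathbf y(t_j))=G+\beta^TU(\mathbf y(t_j+T))$. Both states tend to $\mathbf y^*$, so $U(\mathbf y^*)=G/(1-\beta^T)$. The triple is therefore a trap, and it catches every $\mathbf y(t_j)$. ∎

### 3.2 Exact truncation on the core

For $\eta>0$ and $\mathbf y\ge\mathbf 0$, let $U_\eta(\mathbf y)$ be the maximal gain when an activation earns $v_n(1-y_n\mathbf 1\{y_n\ge\eta\})$. This function is nonincreasing. The change raises the gain of every schedule by between $0$ and $C\eta$, where $C=\sum_nv_n/(1-\beta)$. Deviations below $\eta$ can be identified with zero, so $U_\eta(\mathbf y)$ is the value of a finite deterministic decision process.

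**Proposition 1.** *For every initial state $\mathbf y^0$ in the core, $U_\eta(\mathbf y^0)=U(\mathbf y^0)$ for all sufficiently small $\eta>0$.*

*Proof.* Let $\mathcal Y_n=\{0\}\cup\{\rho_n^t:t\ge1\}\cup\{y_n^0\rho_n^t:t\ge0\}$. The product $\mathcal Y=\prod_n\mathcal Y_n$ is compact and invariant. The pairs consisting of an initial state in $\mathcal Y$ and a schedule form a compact space, on which the optimality loss is continuous.

Positive points of $\mathcal Y_n$ are isolated. Hence the pairs caught by a given trap at a given time form an open set. By Lemma 3, these sets cover the compact set of pairs with zero loss. Thus there are finitely many traps, a time $T$, and $\delta>0$ such that every pair with loss at most $\delta$ is caught by one of these traps at a time in $[1,T]$.

Let $\mathcal F$ consist of $\mathbf y^0$ and the vectors $\mathbf y^*$ of these traps. Take $\eta\le\delta/C$ below every positive coordinate reachable from $\mathcal F$ within $T$ periods. Put $\Delta=\max_{\mathcal F}(U_\eta-U)\ge0$.

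From $\mathbf y\in\mathcal F$, follow a schedule attaining $U_\eta(\mathbf y)$. Its true loss is at most $\delta$, so it is caught at some $t\in[1,T]$, by a trap with vector $\mathbf y^*\in\mathcal F$. Its gain $G$ before time $t$ is the same in both models. By monotonicity and Lemma 3,

$$
U_\eta(\mathbf y)\le G+\beta^tU_\eta(\mathbf y^*)\le G+\beta^t\big[U(\mathbf y(t))+\Delta\big]\le U(\mathbf y)+\beta\Delta.
$$

Hence $\Delta\le\beta\Delta$, and $\Delta=0$. ∎

**Theorem 1.** *Suppose that all patients are reliable and have positive persistence.*

- *(a) From every initial belief vector, some eventually periodic schedule is discounted-optimal.*
- *(b) For rational parameters, discount factor, initial beliefs and threshold, the optimal value is rational and the threshold problem is decidable.*
- *(c) For such data with initial beliefs in the core, an algorithm computes the optimal value and an eventually periodic optimal schedule.*

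*Proof.* (a) Take an optimal schedule and delete the patients it never activates. The optimal gain is unchanged. Once every remaining patient has been activated, the state lies in the core. Apply Lemma 3.

(b) An eventually periodic schedule has a computable rational value. Search in parallel for such a schedule with value at least $\theta$, and for a finite horizon whose optimal value plus the geometric tail bound is below $\theta$. By (a), exactly one search succeeds.

(c) Enumerate the upper bounds $U_{1/j}(\mathbf y^0)$ and the gains of eventually periodic schedules until a bound equals a gain. This happens by (a) and Proposition 1. ∎

## 4 Simulation of automata through the capacity constraint

Fix rational $\beta,s\in(0,1)$. From now until Section 6, all patients have $z_n=1/2$.

A *block automaton* is a finite directed multigraph in which every node has an outgoing arc. Each arc carries a word $(\ell_1,\ldots,\ell_H)\in\{0,\ldots,6\}^H$ of *levels*, where $H$ is a fixed even number and $\ell_H=1$. The automaton controls seven patients,

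$$
\mathsf C,\ \mathsf S_1,\ \mathsf S_2,\ \mathsf S_3,\ \mathsf S_4,\ \mathsf L_1,\ \mathsf L_2.
$$

The *coin* $\mathsf C$ has success probability $s$. The *short clocks* $\mathsf S_i$ and the *long clocks* $\mathsf L_1,\mathsf L_2$ are reliable. The two long clocks have equal parameters.

The associated *clock model* runs in *rounds* of $P$ periods, with discount factor $b=\beta^P$ per round.

- A round of level $\ell\le5$ activates the first $\ell$ patients of the list. Level $6$ activates the first five and one long clock of the controller's choice.
- Round $0$ has level $1$. The controller then repeatedly chooses an arc leaving the current node, knowing all observations so far. The next $H$ rounds, called a *block*, have the levels written on that arc.
- A patient last activated $a$ rounds ago with outcome $\xi$ has deviation $y_n=\xi\rho_n^{Pa}$. Each activation costs $v_ny_n$.
- Arc $e$ pays a reward $\theta_e$ in the first round of its block.

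Let $U^{\rm cl}$ be the maximal expected discounted reward minus cost. Policies of the clock model are called *strategies*.

**Proposition 2 (Simulation).** *For every block automaton there are integers $P\ge2$, $F\ge1$, $t_G\in[0,P)$ and a number $\varepsilon_0>0$ with the following property. Let $\varepsilon\in(0,\varepsilon_0)$ be rational. Give the seven patients rational persistences in $(0,\varepsilon^3]$ and weights*

$$
1-(F+j)\varepsilon^2,\qquad j=1,2,3,4,5,6,6,
$$

*and let the arc rewards be rational with $|\theta_e|\le\varepsilon^3$.*

*One can add finitely many reliable patients, with rational data and $0<\rho_n\le1/2$, and choose a capacity $M$, so that each node $u$ has rational core beliefs for the added patients and a rational constant $C_u$ satisfying the following. Whenever the added patients start at these beliefs and the seven start with $|y_n|\le\varepsilon^3$:*

- *(a) $U=C_u+\beta^{t_G}U^{\rm cl}$, where the clock model starts at $u$ with deviations $\rho_n^{t_G}y_n$;*
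- *(b) every optimal policy almost surely implements an optimal strategy, and the arc chosen after a round can be read from the policy's actions during that round.*

The proof is in Appendix A. Patients who must be contacted at a fixed interval shape the capacity available in each period. Patients who tolerate either of two intervals store the current node. The remaining capacity goes to the other patients in order of weight.

## 5 One unreliable patient: noncomputability of optimal policies

### 5.1 The automaton

We use deterministic two-counter machines. In each step, depending on the control state and on which counters are zero, the machine increments a counter or decrements a nonzero counter, and updates its control state. For every partial computable $f:\mathbb N\to\{0,1\}$, there is such a machine with two halting states $\mathsf h_0,\mathsf h_1$ which, from counters $(2^i,0)$, halts in $\mathsf h_{f(i)}$ if $f(i)$ is defined and runs forever otherwise (Minsky, 1967, Ch. 14).

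Apply this to the output of the $i$th program on input $i$, when that output is $0$ or $1$. We obtain a fixed machine with halting sets

$$
\mathcal H_\gamma=\{n:\text{the machine halts in }\mathsf h_\gamma\text{ from counters }(n,0)\},\qquad\gamma=0,1.
$$

The set $\mathcal H_0$ is $\Sigma_1$-complete. By the usual diagonal argument, no computable set contains $\mathcal H_0$ and avoids $\mathcal H_1$.

A positive integer $\omega$ codes two counters, namely the exponents of $2$ and $3$ in its factorization. The four counter operations multiply $\omega$ by

$$
(\mu_1,\mu_2,\mu_3,\mu_4)=\big(\tfrac53,\ 2,\ \tfrac52,\ 3\big),
$$

and $\omega\bmod6$ shows which counters are zero.

Set $H=200$. We use ten words, in which every unspecified level equals $1$.

- The *wait* $W$ has level $0$ in round $1$.
- The *event* $E_k$, with *option* $k\in\{0,\ldots,8\}$, has level $1+\lfloor k/2\rfloor$ in round $1$ and level $1+\lceil k/2\rceil$ in round $H-10$. Rounds $H-9,\ldots,H-1$ have level $5$, except that round $H-9+k$ has level $6$.

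The *gap* $g\ge1$ of an event is its distance in blocks from the previous event. Its *register* is $\omega=g+1$.

Every node of the automaton stores, modulo $18$, the register $\omega'$ that the next block would have if it were an event. This residue is set to $2$ after an event and increases by one after a wait. Every node also has a *mode*: start, sink, or a triple $(\gamma,\mathsf q,\omega\bmod18)$. Here $\gamma$ is a bit, $\mathsf q$ is a nonhalting control state, and $\omega$ is the latest register.

Each node has one outgoing arc for each word, except that start nodes have two arcs for each event, labeled $\gamma=0$ and $\gamma=1$. Waits preserve the mode, and the sink mode is permanent. Other events act as follows.

- From the start mode, an event labeled $\gamma$ leads to $(\gamma,\mathsf q_{\rm in},\omega'\bmod18)$, where $\mathsf q_{\rm in}$ is the initial control state. We say that the controller *declares* $\gamma$.
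- From $(\gamma,\mathsf q,\omega\bmod18)$, let $\mu_i$ and $\mathsf q'$ be the multiplier and next control state prescribed by the machine. The event $E_k$ is *accepted* if
$$
k=2i-1\quad\text{and}\quad6\omega'\equiv(6\mu_i)\,\omega\pmod{18}.\tag{2}
$$
If it is accepted and $\mathsf q'$ is not halting, the new mode is $(\gamma,\mathsf q',\omega'\bmod18)$. Otherwise the new mode is sink. The arc is *penalized* if the event is accepted and $\mathsf q'=\mathsf h_{1-\gamma}$.

This automaton fixes $P$, $F$ and $b$ through Proposition 2. Below, $\varepsilon$ is a sufficiently small positive rational, and constants in $O(\cdot)$ do not depend on it.

### 5.2 Event costs and gap comparisons

Put $\nu_i=1+1/\mu_i$ and choose

$$
\rho_{\mathsf C}=\varepsilon^3,\qquad\rho_{\mathsf L}=\varepsilon^{90},\qquad\rho_{\mathsf S_i}=\varepsilon^{90\nu_i}.
$$

All these exponents are integers. The decay factors per round are $\sigma\triangleq\varepsilon^{3P}$ for the coin, $\lambda\triangleq\sigma^{30}$ for the long clocks, and $\lambda^{\nu_i}$ for $\mathsf S_i$.

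We start the clock model as if round $0$ ended an event with a given gap $g_0$, where this event and its predecessor had options $k_0=k_{-1}=0$. Thus the coin and the short clocks were last activated in round $-1$, with outcome $1$. The long clocks were last activated in rounds $-9$ and $-9-g_0H$. The corresponding initial beliefs in Proposition 2 are rational and lie in the core.

Call a strategy *regular* if it chooses an event exactly when the coin was found nonadherent in the preceding round, and always activates the long clock that has been passive for longer.

Under a regular strategy, consider an event with option $k$ and gap $g'$. Let $g$ be the previous gap and $k^-$ the option two events earlier. Clock $\mathsf S_i$ is first activated in round

$$
t_i(k)=\begin{cases}H-9,&k\le2i-2,\\ H-10,&k=2i-1,\\ 1,&k\ge2i.\end{cases}
$$

Discounted to the block's first round, the long clock and these first activations cost

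$$
c(k\mid k^-,g,g')=v_{\mathsf L}\,b^{H-10+k}\lambda^{(g+g')H+k-k^-}+\sum_{i=1}^4v_{\mathsf S_i}\,b^{t_i(k)-1}\lambda^{\nu_i[(g'-1)H+t_i(k)+1]}.\tag{3}
$$

The later activations of short clocks in the block cost a rational amount $\Gamma(k)$ that depends only on $k$. Let $c_*(k^-,g,g')$ be the minimum of (3) over $k$.

**Lemma 4 (Comparison).** *Let $\omega=g+1$ and $\omega'=g'+1$. For small $\varepsilon$, the following hold for all $k^-,g,g'$ and $i$.*

- *(a) If $k=2i-1$ minimizes (3), then $|\omega'-\mu_i\omega|\le2$.*
- *(b) If $\omega'=\mu_i\omega$ and $\omega\ge7$, then $k=2i-1$ is the unique minimizer.*

*Proof.* Passing from option $k-1$ to option $k$ advances one short clock and delays the long clock. So $c(k\mid\cdot)-c(k-1\mid\cdot)=c_k^+-c_k^-$, where $c_k^+>0$ is the added short-clock cost and $c_k^->0$ is the long-clock saving. By (3),

$$
\frac{c_k^+}{c_k^-}=\Upsilon(k,k^-)\,\lambda^{H\delta_k},\qquad\delta_{2i-1}=\frac{g'}{\mu_i}-g,\qquad\delta_{2i}=\delta_{2i-1}-\nu_i.\tag{4}
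$$

The factor $\Upsilon$ does not depend on the gaps. Up to factors bounded away from $0$ and $\infty$ as $\varepsilon\to0$, it equals $\lambda^{-9\nu_i-(k-1-k^-)}$ for $k=2i-1$, and $\lambda^{2\nu_i-(k-1-k^-)}$ for $k=2i$. Hence $\lambda^{24}\le\Upsilon\le\lambda^{-24}$ for small $\varepsilon$.

A nonzero $\delta_k$ satisfies $|H\delta_k|\ge H/5=40$. Therefore option $k$ is strictly cheaper than option $k-1$ if $\delta_k>0$, and strictly dearer if $\delta_k<0$. In terms of registers,

$$
\mu_i\delta_{2i-1}=\omega'-\mu_i\omega+\mu_i-1,\qquad\mu_i\delta_{2i}=\omega'-\mu_i\omega-2.
$$

In (a), minimality gives $\delta_{2i-1}\ge0\ge\delta_{2i}$. Thus $1-\mu_i\le\omega'-\mu_i\omega\le2$, and $\mu_i\le3$ gives the claim.

In (b), $\delta_{2i-1}>0>\delta_{2i}$. Distinct multipliers differ by at least $1/3$, so $\omega'-\mu_j\omega>2$ for $j<i$ and $\omega'-\mu_j\omega<-2$ for $j>i$. Hence $\delta_k>0$ for all $k\le2i-1$ and $\delta_k<0$ for all $k\ge2i$. ∎

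### 5.3 Random gaps and the loss identity

The coin is activated in every round of every event, whatever the option. Under a regular strategy, its observations at the ends of blocks therefore form a two-state Markov chain. The transition probabilities are positive and rational, and do not depend on options or nodes.

Consequently the future gaps $g_1,g_2,\ldots$ are independent, and $g_2,g_3,\ldots$ are identically distributed. Each takes every positive integer value with positive rational probability, and these probabilities form a geometric sequence from the value $2$ onward. For $j\ge1$, the gaps after event $j$ are independent of the history up to and including the choice of its option $k_j$. Define

$$
\Theta(k)\triangleq\mathbb E\big[b^{H(g_2+g_3)}c_*(k,g_2,g_3)\big].
$$

**Lemma 5.** *The expectation $\mathbb E[b^{Hg_1}c_*(0,g_0,g_1)]$ is a rational number computable from $g_0$. The numbers $\Theta(k)$ and $\mathbb E[b^{H(g_1+g_2)}c_*(0,g_1,g_2)]$ are rational.*

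*Proof.* If $g'\ge22$, then $\delta_1>\cdots>\delta_8$. If $g'\le21$ and $g\ge13$, then all $\delta_k$ are negative. So, outside a finite set of pairs $(g,g')$, the successive differences of (3) change sign at most once, from negative to positive. By (4), a minimizer is then determined by $k^-$ and the signs of the $\delta_k$, including when one of them vanishes.

For fixed $g$, these signs are constant on each of finitely many computable intervals of $g'$. Apart from finitely many terms, the summand on each interval is a rational linear combination of geometric sequences with rational ratios in $(0,1)$. This proves the first claim.

For large $g$ in a fixed residue class modulo $6$, the endpoints of the intervals are affine in $g$. The weighted inner sum is then a combination of the same kind as a sequence in $g$. Summing over $g$ proves the second claim. ∎

We now define the arc rewards, discounted to the first round of the block. They have three components.

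1. Every arc refunds $v_{\mathsf C}\sigma s$ for each coin activation that comes one round after another. The refund is $v_{\mathsf C}\sigma s\sum_{t=1}^Hb^{t-1}$ for an event and $v_{\mathsf C}\sigma s\sum_{t=3}^Hb^{t-1}$ for a wait.
2. An arc with word $E_k$ also pays $\Gamma(k)+\Theta(k)$.
3. A penalized arc pays $\lambda$ less.

These rewards are rational and $O(\sigma)$, so Proposition 2 applies for small $\varepsilon$.

**Lemma 6.** *For small $\varepsilon$, every optimal strategy is almost surely regular.*

*Proof.* The coin's outcome is $\xi=1$ if it is found adherent and $\xi=2s-1$ otherwise. Given the past, each outcome has probability $1/2+O(\sigma)$, so the conditional mean of $\xi$ is $s+O(\sigma)$. All clock costs, the terms $\Gamma$ and $\Theta$, and the penalty are $O(\lambda)=O(\sigma^2)$.

Let $\xi$ be the last outcome before a block. Given the past and the chosen arc, the block's expected reward minus cost is

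$$
v_{\mathsf C}\,\sigma\,(s-\xi)\,\mathbf 1\{\text{the block is an event}\}+O(\sigma^2).
$$

Here $s-\xi$ equals $1-s$ after a nonadherent observation and $-(1-s)$ after an adherent one. Whichever arc is chosen, the expected optimal value of all later blocks is

$$
\frac{v_{\mathsf C}\,\sigma(1-s)}2\cdot\frac{b^H}{1-b^H}+O(\sigma^2).
$$

So an event is strictly better after a nonadherent observation, and a wait is strictly better after an adherent one.

Now fix a realization of the rounds $t_{-1}<t_0<t_1<\cdots$ in which a long clock is activated, including the two initial ones. Omit the common factor $v_{\mathsf L}$. Under alternation, activation $j$ costs $b^{t_j}\lambda^{t_j-t_{j-2}}$.

Call $j\ge1$ a repeat if it uses the same clock as $j-1$. A repeat costs $a_j=b^{t_j}\lambda^{t_j-t_{j-1}}$, whereas activations $j$ and $j+1$ each cost at most $\lambda a_j$ under alternation. An activation that is neither a repeat nor the successor of one costs the same as under alternation. The total excess over alternation is therefore at least $(1-2\lambda)\sum_{\text{repeats }j}a_j$. The choice of clock does not affect the coin, so an optimal strategy almost surely has no repeats. ∎

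Let $T_j=(g_1+\cdots+g_j-1)H+1$ be the first round of event $j$.

**Proposition 3 (Loss identity).** *There is a rational number $\bar U(g_0)$, computable from $g_0$, such that every regular strategy has value*

$$
\bar U(g_0)-\mathbb E\sum_{j\ge1}b^{T_j}\Big[c(k_j\mid k_{j-2},g_{j-1},g_j)-c_*(k_{j-2},g_{j-1},g_j)+\lambda\,\mathbf 1\{\text{event }j\text{ is penalized}\}\Big].
$$

*Proof.* The coin's refunds minus its costs have the same value $U_{\mathsf C}$ under all regular strategies. This value is rational, since it comes from a finite Markov reward chain with rational data. The payments $\Gamma(k_j)$ cancel the costs of repeated short-clock activations. Independence of the future gaps gives

$$
\mathbb E\big[b^{T_j}\Theta(k_j)\big]=\mathbb E\big[b^{T_{j+2}}c_*(k_j,g_{j+1},g_{j+2})\big],\qquad j\ge1.
$$

Summing over $j$ yields the identity, with

$$
\bar U(g_0)=U_{\mathsf C}-\mathbb E\big[b^{T_1}c_*(0,g_0,g_1)+b^{T_2}c_*(0,g_1,g_2)\big].
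$$

Lemma 5 completes the proof. ∎

### 5.4 Noncomputability and undecidability

**Lemma 7.** *Suppose that an event with register $\omega$ has just led to the mode $(\gamma,\mathsf q_{\rm in},\omega\bmod18)$. Let the strategy be regular and always choose a minimizer of (3).*

- *(a) If the machine does not halt in $\mathsf h_{1-\gamma}$ from the counters coded by $\omega$, then no penalty occurs.*
- *(b) If it does halt in $\mathsf h_{1-\gamma}$ and $\omega\ge7$, then a penalty occurs with positive probability.*

*Proof.* At an accepted event, the integer $6\omega'-6\mu_i\omega$ has absolute value at most $12$ by Lemma 4(a). It is divisible by $18$ by (2), so it vanishes. Accepted events therefore follow the true computation, which proves (a).

In (b), the computation has a finite increasing sequence of integer registers, all at least $7$. With positive probability the next gaps produce exactly this sequence. Lemma 4(b) then forces the accepted option at every event, and the last event is penalized. ∎

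**Theorem 2.** *Let $\beta,s\in(0,1)$ be rational. There are a capacity $M$ and a finite population with rational data, in which $1/4\le p_n=q_n<1/2$ for all $n$, one patient has success probability $s$, and all others are reliable, such that:*

- *(a) for some rational initial belief vector $\mathbf x^0$ in the core, $V^*(\mathbf x^0)$ is rational, but no computable policy, deterministic or randomized, attains it;*
- *(b) deciding whether $V^*(\mathbf x)\ge\theta$, given a rational $\mathbf x$ in the core and a rational $\theta$, is $\Pi_1$-complete, and hence undecidable.*

*Proof.* Fix a small $\varepsilon$ and take the population of Proposition 2. Since $z_n=1/2$ and $0<\rho_n\le1/2$, we have $p_n=q_n=(1-\rho_n)/2\in[1/4,1/2)$.

By Lemma 6 and Proposition 3, $U^{\rm cl}\le\bar U(g_0)$. A strategy attains $\bar U(g_0)$ exactly when, almost surely, it is regular, always minimizes (3), and is never penalized.

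(a) Begin in the start mode with $g_0=1$, and let $\mathbf x^0$ be the corresponding belief vector. Whatever the first register is, the machine halts in at most one of its two halting states. By Lemma 7(a), some declaration avoids the penalty. Hence $U^{\rm cl}=\bar U(1)$, and $V^*(\mathbf x^0)$ is rational.

Every optimal strategy must therefore avoid the penalty almost surely. By Lemma 7(b), if the first register is $7\cdot2^n$ with $n\in\mathcal H_\gamma$, it almost surely declares $\gamma$.

Suppose that a computable policy is optimal from $\mathbf x^0$. Given $n$, put $g_1=7\cdot2^n-1$. Run the policy through round $(g_1-1)H$, reporting the coin as nonadherent in that round and every other observation as adherent. Dovetail over finite strings of random bits until one run finishes. That history has positive probability, so by Proposition 2(b) it contains a declaration, which can be read from the actions.

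We have computed a bit for every $n$, equal to $0$ on $\mathcal H_0$ and to $1$ on $\mathcal H_1$. This contradicts inseparability.

(b) Given $n$, put $\omega=7\cdot2^n$. Begin in the mode $(1,\mathsf q_{\rm in},\omega\bmod18)$ with $g_0=\omega-1$. An optimal strategy exists, so Lemma 7 gives

$$
U^{\rm cl}\ge\bar U(g_0)\iff n\notin\mathcal H_0.
$$

Lemma 1 and Proposition 2(a) turn the left side into an inequality $V^*(\mathbf x)\ge\theta$, with rational $\mathbf x$ and $\theta$ computable from $n$. This proves hardness. Membership in $\Pi_1$ holds because a finite-horizon computation certifies $V^*(\mathbf x)<\theta$ whenever it is true. ∎

**Remark 1 (Policy implication).** Theorem 2 rules out exact optimality, on this instance, for every computable rule. This includes finite-state controllers and lookahead or index policies with computable decisions. It also shows that optimal policies can be noncomputable even when the optimal value is a known rational number.

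**Remark 2 (Scope).** The theorem concerns exact optimality. The population is very large and its rewards are tuned to produce exact ties. For rational data, finite-horizon dynamic programming still computes a policy within any prescribed positive error.

## 6 Long-run average criterion: periodic optimality

The recurrence lemma also applies to the lower long-run average reward.

**Theorem 3.** *If all patients are reliable and have positive persistence, then one periodic schedule is average-optimal from every initial belief vector.*

*Proof.* Under a fixed schedule, changing $x_n$ by $\delta$ changes the belief at time $t$ by at most $\rho_n^t|\delta|$. The discounted value functions $V_\beta^*$ are therefore Lipschitz, uniformly in $\beta$.

By the Arzelà–Ascoli theorem, along some sequence $\beta\uparrow1$ we have $(1-\beta)V_\beta^*(\mathbf 0)\to J^*$, and $V_\beta^*-V_\beta^*(\mathbf 0)$ converges uniformly to a continuous function $w$. Bellman's equation becomes

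$$
J^*+w(\mathbf x)=\max_{|A|\le M}\Big\{\sum_nR_n\big(x_n,\mathbf 1\{n\in A\}\big)+w(\mathbf x')\Big\},
$$

where $\mathbf x'$ is the next state. Since $w$ is bounded, no policy has average reward above $J^*$.

Apply Lemma 2 to a schedule of maximizers. Sum the equation over the cycle $\mathbf A$ starting at $t_j$, and let $j\to\infty$. The terms in $w$ cancel, so $\mathbf A$ has mean reward $J^*$ when played from $\mathbf y^*$. If $\mathbf A$ is repeated from any other state, the difference between the two trajectories decays geometrically. Its average reward is again $J^*$. ∎

## 7 Conclusions

Perfect resets are what make the multi-patient adherence model finitely solvable. With reliable outreach and positive persistence, discounted-optimal schedules can be chosen eventually periodic, and for rational data on the core they can be computed. With one unreliable patient, a finite rational instance can have no computable optimal policy, although every patient is a rapidly mixing two-state chain. A general algorithmic theory beyond the reset-type model must therefore accept approximation or impose further structure.

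Questions not settled here include the complexity of the algorithm in Theorem 1(c), its extension to initial beliefs outside the core, and the analogues of Theorem 2 for unit capacity and for the average criterion.

## Appendix A. Proofs for Section 4 (Simulation of automata through the capacity constraint)

This appendix proves Proposition 2. Constants, including those in $O(\cdot)$, depend only on $\beta$, $s$ and the automaton.

### A.1 Patients with prescribed spacings

Consider a reliable patient with $\rho=1/2$ and weight $v$, and charge $1$ per activation. Let $t_0<0$ be its last activation before time $0$, and let $t_1<t_2<\cdots$ be the later ones. Call $a_j=t_j-t_{j-1}$ its *spacings*, with a final infinite spacing if activations stop. For any constant $K$, telescoping gives

$$
\sum_{j\ge1}\beta^{t_j}\big[v(1-2^{-a_j})-1\big]=\beta^{t_0}K+\sum_{j\ge1}\beta^{t_{j-1}}\Psi(a_j),\tag{5}
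$$

where $\Psi(a)=\beta^a[v(1-2^{-a})-1+K]-K$ and $\Psi(\infty)=-K$.

**Lemma 8.** *For each integer $d\ge1$ there is a rational $\Lambda_d>0$ with the following property. For every rational fee $\phi\in[0,\Lambda_d]$, some rational $v>0$ and $K$ give*

$$
\Psi(d)=0,\qquad\Psi(d+1)=-\phi,\qquad\Psi(a)\le-\Lambda_d\ \text{ for all other }a\le\infty.
$$

*Proof.* The possible functions $\Psi$ are exactly those of the form $c\beta^a-v(\beta/2)^a-K$ with $\Psi(0)=-1$. Put

$$
\psi(a)=\frac{2^{-d}(1-\beta/2)}{1-\beta}\,\beta^a-(\beta/2)^a.
$$

Then $\psi(a+1)-\psi(a)=\beta^a(1-\beta/2)(2^{-a}-2^{-d})$. So $\psi$ increases strictly up to $d$, takes equal values at $d$ and $d+1$, and decreases strictly afterward. Take

$$
\Psi(a)=v\,[\psi(a)-\psi(d)]+\phi\,\frac{\beta^{a-d}-1}{1-\beta},
$$

with $v$ determined by $\Psi(0)=-1$. This gives $v\ge1/(\psi(d)-\psi(0))$. Outside $\{d,d+1\}$, the first term is at most a negative constant and the second is uniformly $O(\phi)$. Choose $\Lambda_d$ small enough. ∎

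### A.2 The population

**Vertices.** Replace each arc $e$ from $u$ to $u'$ by a path $u,e_1,\ldots,e_{H-1},u'$. Give vertex $e_t$ the level $\ell_t$ of that arc and the parity of $t$. Original nodes have level $1$ and are even. Every edge changes parity, because $H$ is even. Write $\ell(u)$ for the level of a vertex and $\deg u$ for its number of successors.

In round $k$, call the $m$ vertices with the parity of $k$ *current*, and the other $m'$ vertices *next*.

**Tokens.** For each vertex $u$, create six patients $(u,1),\ldots,(u,6)$, called *tokens*. Let $F=6(m+m')$ be their number, and put $M=2F$. Assign distinct primes $D_\tau$ to the tokens $\tau$, with product $D$. Token $\tau$ is given by Lemma 8 with $d=10D_\tau$ and a fee $\phi_\tau$ chosen in Section A.4. Its *permitted* spacings are $d$ and $d+1$, and the latter is called *long*.

**Cells.** A round has $Q=JD$ cells and $P=10Q+1$ periods, where $J$ is specified below. Round $k$ begins in period $kP$. Its cell $c\in\{1,\ldots,Q\}$ consists of the periods

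$$
kP+10c-5+o,\qquad\text{with offsets }o=0,1,2.
$$

We use the same formula for $c=0$. Thus offset $o$ of cell $0$ in round $k+1$ is offset $o+1$ of cell $Q$ in round $k$.

**Capacities.** We define a profile $\kappa(t)\in\{0,\ldots,M\}$. By default, $\kappa=F$ in the periods of cells $1,\ldots,Q$ and in the last period of each round, and $\kappa=0$ elsewhere. The default is changed at the following *checkpoints*, listed in order. Each specifies a set of tokens and capacities for the three offsets.

| Checkpoint | Token set | Capacities at offsets $0,1,2$ |
|---|---|---|
| K1, the *gate* | all $(u,i)$ with $i\le\ell(u)$ | $F+\sum_{u\text{ current}}\ell(u),\ F,\ F$ |
| K2, for each $i$ | all $(u',i)$ with $u'$ next | $0,\ m'-1,\ 1$ |
| K3, for each $i\ge2$ and ordered pair of next vertices $u'\ne u''$ | $(u',1)$ and $(u'',i)$ | $F,\ F,\ 1$ |
| K4, for each current $u$ | $(u,1)$ and all $(u',1)$ with $u\to u'$ | $F,\ \deg u,\ F$ |
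| K5 | all current tokens | $6m-6,\ 6,\ 0$ |
| K6 | all current tokens | $0,\ 0,\ 6m$ |
| K7 | all tokens | $0,\ 6m'-6,\ 6m+6$ |

Repeat K7 if necessary so that even and odd rounds have the same number $J$ of checkpoints. Place the $j$th checkpoint, with token set $T$, in cell

$$
(j-1)D+\prod_{\tau\in T}D_\tau.
$$

This number is divisible by $D_\tau$ exactly when $\tau\in T$. The checkpoints occur in the listed order, and the last is in cell $Q$. The gate has the same position in every round, and we let $kP+t_G$ be its offset-$0$ period. The profile $\kappa$ has period $2P$.

**Pacemakers.** For each $t\in[0,2P)$, create $M-\kappa(t)$ patients last activated at time $t-2P$. They are given by Lemma 8 with $d=2P$ and $\phi=\Lambda_{2P}$. Their only *permitted* spacing is $2P$. While they keep it, the capacity left for all other patients is $\kappa(t)$.

**Fillers.** Create $F$ reliable patients with persistence $\varepsilon^3$ and weights $1-j\varepsilon^2$, for $j=1,\ldots,F$. They were last activated at time $-1$.

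Call tokens and pacemakers *rigid*. Call the fillers and the seven given patients *flexible*. Flexible patients always have $|y_n|\le\varepsilon^3$, so each of their activations gains less than $1$.

### A.3 Legal rounds

A round starts in the *configuration of* a current vertex $u$ if:

- the pacemakers are on schedule;
- the tokens of current vertices other than $u$ were last activated at offset $0$ of cell $0$;
- all other tokens were last activated at offset $1$ of cell $0$.

At time $0$ we use the configuration of the initial node. All added patients then have rational beliefs in the core.

A round is *legal* if, during it, no rigid patient completes a forbidden spacing or stays passive when its largest permitted spacing expires.

**Lemma 9.** *Let a round start in the configuration of $u$. Its legal token schedules are exactly those in which, for some successor $u'$ of $u$:*

- *each token $(u',i)$ has one long spacing, ending no later than its checkpoint K2;*
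- *each current token reaches offset $2$ by long spacings between K5 and K6;*
- *all other spacings are the shorter permitted ones.*

*The following round then starts in the configuration of $u'$. The capacity left for flexible patients is $F+\ell(u)$ at offset $0$ of the gate, $F$ in the round's last period, and at most $F$ in every other period.*

*Proof.* A permitted spacing takes token $\tau$ from cell $c$ to cell $c+D_\tau$ and raises its offset by $0$ or $1$. Offset $3$ has no capacity. So in a legal round the token visits exactly the cells divisible by $D_\tau$, with nondecreasing offsets in $\{0,1,2\}$. Each checkpoint is visited by exactly its token set.

At K5 the offsets of current tokens sum to $6$, as they did initially. Hence none has moved before K5. At K6 they are all at offset $2$.

The checkpoint in cell $Q$ now shows that exactly six next tokens move to offset $2$ during the round. By K2 there is one for each $i$, and it has moved by its checkpoint K2. By K3 all six belong to one vertex $u'$. If $u'$ were not a successor of $u$, the checkpoint K4 of $u$ would have $1+\deg u$ tokens at offset $1$, exceeding its capacity.

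Conversely, the stated schedules meet every capacity in the table. They exist because each current token has $D/D_\tau\ge2$ spacings between K5 and K6. Lowering the final offsets by one gives the configuration of $u'$.

Finally, offset $0$ of the gate holds precisely the current tokens of the gate set that do not belong to $u$. This leaves capacity $F+\ell(u)$. No token uses the last period, and all other periods have $\kappa\le F$. ∎

Call a legal round *canonical* if every long spacing occurs as late as Lemma 9 allows, and the remaining capacity in every period is filled with flexible patients in decreasing order of weight. The only tie is between the long clocks.

In a canonical round, the seven given patients are activated only at the gate, according to the level $\ell(u)$. The successor $u'$ first affects the actions at K2, after the gate. Canonical policies therefore correspond to strategies of the clock model, and their actions reveal the chosen arcs.

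### A.4 Choice of fees

Subtract $M$ from the gain in each period, and apply (5) to the rigid patients. Up to a rational constant depending on the initial node, the total discounted gain is a sum $\mathcal J$ of two kinds of nonpositive terms. These are the *spacing terms* $\beta^{t_{j-1}}\Psi(a_j)$ and the *flexible terms*

$$
\beta^t\Big[\sum_{n\in A(t)\text{ flexible}}\big(v_n(1-y_n(t))-1\big)-\big(M-|A(t)|\big)\Big].
$$

On a legal trajectory, assign each spacing term to the round in which the spacing ends.

Give every token the fee $\varepsilon$, except the tokens $(e_1,1)$, whose fees $\phi_e$ we now choose. Consider the $H$ canonical rounds starting in the configurations of $u,e_1,\ldots,e_{H-1}$, where arc $e$ leaves node $u$. All fillers are activated in the last period of every round, so their gains in these rounds depend only on $e$.

Omit the terms $-v_ny_n$ of the seven given patients. Discounted to their start, these $H$ rounds then contribute

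$$
\Xi_e-\chi_e\phi_e-\sum_{e'}B_{e'}\phi_{e'}
$$

to $\mathcal J$. The three parts are as follows.

- $\Xi_e=O(\varepsilon)$ is rational and does not depend on the fees $\phi_{e'}$.
- $B_{e'}\phi_{e'}$ is what token $(e'_1,1)$ pays over $H$ rounds in which its vertex is not chosen. The sum of these amounts does not depend on $e$.
- $\chi_e>0$ is a rational constant. It arises because choosing $e_1$ moves one long spacing of $(e_1,1)$ from the second of these rounds to the first.

Choose the rational fee $\phi_e$ so that

$$
\Xi_e-\chi_e\phi_e=\beta^{t_G}b\,\theta_e-C_1\varepsilon.
$$

For a large enough integer constant $C_1$, all fees are at least $\varepsilon$ and are $O(\varepsilon)$. Lemma 8 thus applies for small $\varepsilon$.

With these fees, every canonical policy has gain $C_u$ plus $\beta^{t_G}$ times the value of its strategy, where $C_u$ is rational. It remains to show that optimal policies are canonical.

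### A.5 Optimal policies are canonical

Consider a round starting in some configuration, and shift time so that it starts at $0$. Suppose that a sequence of optimal actions, along some sequence of coin observations, makes the round noncanonical. Extend this sequence to a deterministic optimal policy that uses only coin observations. The round has at most $P$ such observations, and each result has conditional probability at least $1/4$. The policy therefore produces the given round with probability at least $4^{-P}$.

*Step 1: the round is legal.* Let $\Lambda>0$ be the smallest of the constants $\Lambda_d$ used above. It does not depend on $\varepsilon$. An illegal round forces a spacing term of at most $-\beta^P\Lambda$. All other terms are nonpositive, so $\mathbb E\,\mathcal J\le-4^{-P}\beta^P\Lambda$. A canonical continuation has $\mathcal J\ge-O(\varepsilon)$, which contradicts optimality for small $\varepsilon$.

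This argument applies from every configuration. By Lemma 9 and induction, optimal actions keep all rounds legal.

*Step 2: the round is canonical.* Let $\bar{\mathcal J}$ be $\mathcal J$ with all flexible deviations replaced by zero, so that $|\mathcal J-\bar{\mathcal J}|=O(\varepsilon^3)$. By Section A.4 and $|\theta_e|\le\varepsilon^3$, there is a number $\mathcal J_0$ such that every canonical trajectory from the present configuration has $\bar{\mathcal J}=\mathcal J_0+O(\varepsilon^3)$.

A legal trajectory determines a walk on the vertices. Compare its contribution to $\bar{\mathcal J}$, round by round, with that of a canonical trajectory on the same walk. Discount each comparison to the start of the round.

If the token timing differs, some long spacing occurs too early. This loses at least a positive constant times $\varepsilon$ in fees, while the flexible terms improve by at most $O(\varepsilon^2)$. If the timing agrees but the round is noncanonical, some capacity is unused or goes to a patient of lower weight. This loses at least $\beta^P\varepsilon^2$. For small $\varepsilon$, every noncanonical round therefore loses at least $\beta^P\varepsilon^2$, and no round gains.

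The optimal policy under consideration thus has

$$
\mathbb E\,\mathcal J\le\mathcal J_0-4^{-P}\beta^P\varepsilon^2+O(\varepsilon^3).
$$

Every canonical policy has $\mathbb E\,\mathcal J\ge\mathcal J_0-O(\varepsilon^3)$. This is a contradiction for small $\varepsilon$.

Hence every optimal policy is almost surely canonical. Together with Sections A.3 and A.4, this proves Proposition 2. ∎
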